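# Finitely Many Golden-Angle Radial Lines Determine Piecewise Constant Images with Regular Edges

Claude

*Autonomous unpublished manuscript*

**Abstract**

Non-convex gradient models reconstruct magnetic resonance (MR) phantoms from about ten radial lines of $k$-space. We ask whether a fixed number of lines can determine such images at every resolution. We study piecewise constant images in the unit disc, with unknown gray values, such that each disc of radius $\Delta$ meets at most one edge, and this edge is convex or nearly flat there. We prove that the Fourier transform on the first $O(1/\Delta)$ golden-angle lines determines every image of this infinite-dimensional class among all images of the class. The number of lines is optimal up to a logarithmic factor, and no number of equispaced lines has the same property. A fixed finite number of lines also suffices for phantoms of Shepp–Logan type, whose edges are uniformly smooth and cross uniformly transversally. These results extend the Gardner–McMullen uniqueness theorem from one convex body to images with many non-convex or overlapping regions. They concern uniqueness within the stated classes, and do not assert that an unconstrained minimization finds the image.

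**Key words.** Radial lines, Golden angle, Piecewise constant image, $\ell_p$ regularization, Geometric tomography, Magnetic resonance imaging

## 1 Introduction

This paper is about the data in the reconstruction problem

$$\min_u\left\{\|\nabla u\|_p^p \;:\; \hat u(re_\theta)=f_\theta(r)\ \text{ for } r\in\mathbb R,\ \theta\in\Theta\right\},\tag{1}$$

where $0<p\le 1$, $\hat u$ is the Fourier transform of an image $u$, $e_\theta=(\cos\theta,\sin\theta)$, and $\Theta$ is a set of $L$ angles. For a piecewise constant image, $\|\nabla u\|_p^p$ means the integral along the edges of the $p$th power of the size of the jump. With $p=1$, the discrete version of (1) recovers the Shepp–Logan phantom from 22 lines [5]. With $p<1$, 10 or even 9 lines are enough in experiments [7, 8]. Chan and Liang [6] obtain reconstructions from 10 lines with their half-quadratic algorithm for $\ell_p$-$\ell_q$ problems.

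These experiments are made at a fixed resolution. The number of edge pixels grows as the grid is refined, and so does any bound in which the number of angles is proportional to the sparsity, such as that of [1]. It is natural to ask whether more lines are really needed, or whether a fixed set of lines already determines the edges exactly.

The data on one radial line are equivalent to one X-ray of $u$. Finitely many X-rays do not determine all measurable sets [16], or even all star-shaped polygons [11]. They do determine point sets of bounded size, see [9, 15, 18], but these have finitely many parameters. The basic infinite-dimensional result is due to Gardner and McMullen [14]: four suitable X-rays determine a convex body of known density among all convex bodies. There are extensions to convex bodies with circular holes [3] and to Q-convex bodies [4]; see [12] for a survey. All of them assume a global form of convexity, which a typical phantom does not have.

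Here we replace global convexity by local regularity of the edges. The class $\mathcal C(\Delta)$ consists of the images in the unit disc for which each disc of radius $\Delta$ meets at most one edge, convex or nearly flat there. The shapes, the number of regions and the gray values are all unknown. We prove that the first $C/\Delta$ lines of the golden-angle trajectory [19] distinguish any two images in $\mathcal C(\Delta)$, where $C$ is an absolute constant. We also treat a class $\mathcal P(\Delta)$ of phantoms whose $C^3$ edges may cross transversally, with bounds controlled by $\Delta$. There the number of lines again depends only on $\Delta$. In the other direction, any $L$ lines that determine $\mathcal C(\Delta)$ satisfy $L\log(2L)>1/(20\Delta)$, and equispaced lines fail for every $L$.

From [14] we take the idea of following pieces of equal area in the difference of two images. In [14] the pieces close up into a polygon, and the proof rests on that polygon. For a general image they cannot be followed so far, because a line meets many edges. We therefore work in a small cap at an extreme point of the difference, and show that even a short chain of pieces forces an algebraic relation among the angles. Two further tools are borrowed: testing against signed sums of ridge functions, as in [10], and applying valuations to cross-ratios, as in [13].

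The rest of the paper is arranged as follows. §2 introduces the image classes and the angles. §3 proves the two uniqueness theorems. §4 gives the lower bounds and a consequence for the $\ell_p$-$\ell_q$ model, and §5 concludes.

## 2 Images and Angles

An *image* is a bounded measurable real function with compact support in $\mathbb R^2$. Images are identified when they agree almost everywhere, and $\operatorname{supp}$ denotes the essential support. We write $\mathbb D$ for the closed unit disc and $B(z,r)$ for an open disc. Angles are taken modulo $\pi$.

Two images $u,v$ have *the same data on* $\Theta$ if $\hat u=\hat v$ on $\mathbb Re_\theta$ for all $\theta\in\Theta$. By the Fourier slice theorem, this means that for each $\theta\in\Theta$ the integral of $u-v$ vanishes on almost every line perpendicular to $e_\theta$.

### 2.1 Two Classes of Images

An image is *simple* on a disc $B$ if it equals $a+b1_K$ on $B$, where $a,b\in\mathbb R$ and one of the following holds:

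- (I) $K$ is convex;
- (II) $K=\{\varphi>0\}$, where $\varphi\in C^1(B)$, $|\nabla\varphi|\ge1$, and $\nabla\varphi$ is Lipschitz with constant $1/10$.

**Definition 2.1** *For $0<\Delta\le1$, $\mathcal C(\Delta)$ is the class of images supported in $\mathbb D$ that are simple on every open disc of radius $\Delta$.*

**Remarks**

(a) The class contains all linear combinations of indicators of convex bodies in $\mathbb D$, nested or disjoint, whose boundaries are at least $2\Delta$ apart. Corners are allowed.

(b) Suppose that $u=a+b1_{\{y>g(x)\}}$ on $B$, where $g\in C^2$ and $g''$ varies by at most $1/10$. Then $u$ is simple on $B$. If $g''$ has no zero, one side of the graph is convex. Otherwise $|g''|\le1/10$, and (II) holds with $\varphi=y-g(x)$. Thus finitely many disjoint closed $C^2$ edges of any shape are allowed once $\Delta$ is small.

**Definition 2.2** *For $0<\Delta\le1/2$, $\mathcal P(\Delta)$ is the class of finite sums $\sum_j b_j1_{\Omega_j}$ with $b_j\neq0$, where each $\Omega_j\subset\mathbb D$ is bounded by a $C^3$ Jordan curve $\Gamma_j$, and:*

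- (P1) *the curvatures and their derivatives with respect to arc length are at most $1/\Delta$ in absolute value;*
- (P2) *any two points $z,z'$ of one curve are joined along it by an arc of length at most $|z-z'|/\Delta$;*
- (P3) *no open disc of radius $\Delta$ meets three curves, and the curves intersect transversally, in at most $1/\Delta$ points altogether;*
- (P4) *if $z\in\Gamma_i$, $z'\in\Gamma_j$, $i\ne j$ and $|z-z'|\le\Delta$, then a point of $\Gamma_i\cap\Gamma_j$ lies within $|z-z'|/\Delta$ of $z$.*

Every phantom in $\mathbb D$ with finitely many $C^3$ boundaries, no tangencies and no triple points lies in $\mathcal P(\Delta)$ for all small $\Delta$. Sums of ellipses in general position are an example.

### 2.2 Admissible Angles

Let $n\ge5$, let $\theta_1<\dots<\theta_n$ lie in an interval of length less than $\pi$, and put $\tau_j=e^{2i\theta_j}$. We call these angles *non-resonant* if:

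- (N1) the cross-ratio of $\tau_1,\tau_2,\tau_3,\tau_4$ is transcendental;
- (N2) there do not exist integers $c_1<\dots<c_n$, a transcendental $\zeta\in\mathbb C$, and a Möbius map that sends each $\tau_j$ to $\zeta^{c_j}$.

Both conditions are Möbius invariant, so they pass to the slopes of the corresponding lines. Accordingly, we call slopes $\lambda_1<\dots<\lambda_n$ non-resonant if (N1) and (N2) hold with $\lambda_j$ in place of $\tau_j$.

A finite set $\Theta$ is *$\varepsilon$-admissible* if every open arc of length $\varepsilon$ contains a non-resonant subset of $\Theta$.

**Lemma 2.3** *Let $0<\varepsilon\le1$ and $\phi=(\sqrt5-1)/2$.*

*(a) The golden-angle set $\{k\pi\phi:1\le k\le L\}$ is $\varepsilon$-admissible if $L\ge230/\varepsilon$.*

*(b) Almost every $L$-tuple of angles that meets each open arc of length $\varepsilon/5$ is $\varepsilon$-admissible.*

**Proof:** (a) Choose a Fibonacci number $N$ between $18\pi/\varepsilon$ and $36\pi/\varepsilon$, so that $2N\le L$. There is an integer $m$ prime to $N$ with $|\phi-m/N|<N^{-2}$. Hence any $N$ consecutive angles $k\pi\phi$ meet every open arc of length $3\pi/N\le\varepsilon/6$.

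Divide a given arc of length $\varepsilon$ into six equal parts. Choose an angle $\theta_j\equiv k_j\pi\phi$ in the $j$th part, with $k_j\le N$ for odd $j$ and $N<k_j\le2N$ for even $j$. Then $\tau_j=t^{k_j}$, where $t=e^{2\pi i\phi}$. This is a value of $(-1)^{2\phi}$, with an algebraic irrational exponent, so it is transcendental by the Gelfond–Schneider theorem [2].

Let $\nu$ be a real valuation of $\mathbb C$ that extends the $t$-adic valuation of $\mathbb Q(t)$. Given four distinct points, assign to each of the three pairings $ab|cd$ the number $\nu\big((z_a-z_b)(z_c-z_d)\big)$. The differences of these numbers are valuations of cross-ratios, so they are Möbius invariant.

Suppose that $z_j=\omega^{m_j}$, where $\nu(\omega)\ne0$ and $m_a<m_b<m_c<m_d$. Since $\nu(z_i-z_j)=\min\{\nu(z_i),\nu(z_j)\}$, the pairing $ab|cd$ exceeds each of the other two by

$$(m_c-m_b)\,|\nu(\omega)|.\tag{2}$$

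Taking $\omega=t$ shows that the cross-ratio in (N1) is a non-constant element of $\mathbb Q(t)$. This proves (N1).

Now suppose that (N2) fails. If $\nu(\zeta)\ne0$, the largest pairing of $\zeta^{c_1},\dots,\zeta^{c_4}$ is $12|34$, whereas that of $\tau_1,\dots,\tau_4$ is $13|24$. This is impossible, so $\nu(\zeta)=0$.

The numbers $\nu(\zeta^m-1)$, $m\ne0$, are then non-negative and take at most one positive value. Indeed, the exponents that give a positive value are the multiples of the least such exponent $m_0>0$, and $(\zeta^{jm_0}-1)/(\zeta^{m_0}-1)$ has residue $j\neq0$. Hence, over all quadruples of powers of $\zeta$, the excess of one pairing over another takes at most two positive values.

On the other hand, take the smallest, the second smallest and the largest of the $k_j$, together with any one of the remaining three. By (2), these quadruples give three different positive excesses. This contradiction proves (N2).

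(b) For almost every tuple, the numbers $e^{2i\theta_j}$ are algebraically independent. For any five of them, the cross-ratios of $(\tau_1,\tau_2,\tau_3,\tau_4)$ and $(\tau_1,\tau_2,\tau_3,\tau_5)$ are then algebraically independent. So they are transcendental and cannot both lie in one field $\mathbb Q(\zeta)$. $\square$

## 3 Uniqueness Analysis

We first show that two chains of points cannot be matched in all directions of a non-resonant set. We use this to prove a local uniqueness theorem for convex caps, and then apply it to the two classes. Throughout,

$$n_\lambda(x,y)=y-\lambda x,$$

so the lines of slope $\lambda$ are the level sets of $n_\lambda$. We call $y$ the *height*, and we measure lengths on these lines by their projections to the $x$-axis.

### 3.1 Chains of Points

**Lemma 3.1** *Let $\lambda_1<\dots<\lambda_n$ be non-resonant, let $c_1<\dots<c_n$ be integers, and put $c=c_n-c_1$. Suppose that points $P_m,Q_m\in\mathbb R^2$ satisfy*

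$$n_{\lambda_i}(P_m)=n_{\lambda_i}(Q_{m+c_i}),\qquad 1\le i\le n,\quad 0\le m\le10c.\tag{3}$$

*Then the heights of $P_0,\dots,P_{10c}$ are not strictly increasing.*

**Proof:** Suppose that they are. Renumber the $Q_m$ so that $c_1=0$, and extend both sequences arbitrarily to larger indices. Let $T$ be the shift $(TX)_m=X_{m+1}$. Then (3) is a linear system for the four scalar sequences $P^y,-P^x,-Q^y,Q^x$, with rows

$$(1,\ \lambda_i,\ T^{c_i},\ \lambda_iT^{c_i}).$$

For $j\ge4$, let $D_j(T)$ be the determinant of rows $1,2,3,j$. With $t_i=T^{c_i}$, expansion gives

$$D_j=(\lambda_1-\lambda_2)(\lambda_3-\lambda_j)(t_1-t_3)(t_2-t_j)-(\lambda_1-\lambda_3)(\lambda_2-\lambda_j)(t_1-t_2)(t_3-t_j).\tag{4}$$

The determinants and their cofactors have degree at most $2c$. Multiplying the system by the adjugate, we find that $D_j(T)P$ and $D_j(T)Q$ vanish for $0\le m\le8c$.

Put $U=(t_3-t_1)(t_4-t_2)$. By (4) and (N1), $D_4$ is a non-zero multiple of $\rho U-V$, where $\rho$ is transcendental and $U,V\in\mathbb Z[T]$. At an algebraic point, a derivative of $D_4$ of any order can therefore vanish only if the same derivative of $U$ does. So $D_4\ne0$, and each algebraic root of $D_4$ is a root of $U$ of at least the same multiplicity.

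A transcendental root $\zeta$ of $D_4$ cannot be a root of all the $D_j$. Otherwise, by (4), the Möbius map that sends $\lambda_i$ to $\zeta^{c_i}$ for $i\le3$ would do so for all $i$, contrary to (N2). Hence some linear combination $D$ of $D_5,\dots,D_n$ vanishes at no transcendental root of $D_4$.

It follows that $\gcd(D_4,D)$ divides $U$. So $U=AD_4+A'D$ with polynomials $A,A'$ of degree at most $2c$. Therefore $U(T)P$ and $U(T)Q$ vanish for $0\le m\le6c$.

Write $U=(T-1)^2M$. The polynomial $M$ is non-zero and has non-negative coefficients. The sequences $MP$ and $MQ$ have zero second differences, so for $0\le m\le 6c$,

$$(MP)_m=z+mw,\qquad (MQ)_m=z'+mw'.$$

Since the heights of the $P_m$ increase, $w\ne0$. Applying $M$ to (3) at $m=0$ and $m=1$ gives

$$n_{\lambda_i}(w-w')=0,\qquad n_{\lambda_i}(z-z')=c_i\,n_{\lambda_i}(w')\qquad\text{for all } i.$$

The first equations force $w'=w$. The second ones are then a non-trivial linear relation among the columns of the matrix with rows $(1,\lambda_i,c_i,\lambda_ic_i)$, $i\le4$. By (4) with $t_i=c_i$, the cross-ratio of $\lambda_1,\dots,\lambda_4$ equals that of $c_1,\dots,c_4$. It is therefore rational, contrary to (N1). $\square$

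### 3.2 Convex Caps

We use the Gardner–McMullen theorem in the following form; see [14] and [12, §1.2].

**(GM)** *Two planar convex bodies are equal if they have the same chord lengths on all lines in four directions whose slopes have a transcendental cross-ratio.*

Let $\eta=10^{-4}$ and $\Pi=\{x^2\le y\le1\}$.

**Lemma 3.2** *Let $\Lambda\subset[-\eta,\eta]$ be a finite set of at least nine slopes that contains a non-resonant subset. Let $h$ be an image with $0\in\operatorname{supp}h\subset\{y\ge x^2\}$, and suppose that*

$$h=b_11_{K_1}-b_21_{K_2}\quad\text{on }\{y<1\},$$

*where $b_1,b_2\in\mathbb R$ and $K_1,K_2\subset\Pi$ are compact and convex. Then for some $\lambda\in\Lambda$ the integrals of $h$ on the lines of slope $\lambda$ do not vanish almost everywhere.*

Nothing is assumed about the form of $h$ above height 1.

**Proof:** Suppose that the integrals vanish for all $\lambda\in\Lambda$. Then $h$ also has zero integral on each half-plane $\{n_\lambda<t\}$. For $t\le1/2$, such a half-plane meets $\{y\ge x^2\}$ only below height 1.

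**Step 1: chords.** Let $w_j(\lambda,t)$ be the length of $K_j\cap\{n_\lambda=t\}$. Then

$$b_1w_1(\lambda,t)=b_2w_2(\lambda,t)\tag{5}$$

for almost every $t<1/2$. Since $0\in\operatorname{supp}h$, one of the sets has non-empty interior, contains $0$, and has a non-zero coefficient. By (5), both sets are convex bodies and $b_1b_2>0$. We may assume that $b_1,b_2>0$.

The function $w_j(\lambda,\cdot)$ is continuous on the interval $n_\lambda(K_j)$ and positive in its interior. So the two intervals agree below $1/2$, and (5) holds for every $t<1/2$. In particular, $n_\lambda$ has the same minimum $m_\lambda\le0$ on both bodies.

**Step 2: the gray values agree.** We distinguish two cases.

*Case 1: on one of the bodies, $n_\lambda$ has the same unique minimizer $z$ for three slopes in $\Lambda$.* The other body lies in the wedge with vertex $z$ bounded by the two outer supporting lines. It touches the middle line, so it also contains $z$.

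Let $e_j,f_j$ span the tangent cone of $K_j$ at $z$. For each of the three slopes,

$$\lim_{s\downarrow0}\frac{s}{w_j(\lambda,m_\lambda+s)}=\frac{n_\lambda(e_j)\,n_\lambda(f_j)}{|\det(e_j,f_j)|}=:R_j(\lambda).$$

Each $R_j$ is a polynomial $\alpha\lambda^2+\beta\lambda+\gamma$ with $\beta^2-4\alpha\gamma=1$. By (5), $R_1/b_1=R_2/b_2$ at three points, and hence identically. Comparing discriminants gives $b_1=b_2$.

*Case 2: Case 1 does not occur.* Choose $\lambda<\lambda'<\lambda''$ in $\Lambda$ with at least three slopes of $\Lambda$ on either side. Let $y=g(x)$, $x\in[\alpha,\beta]$, be the lower boundary of $K_1$. Let $x_-$ be the least minimizer of $g(x)-\lambda x$, and $x_+$ the greatest minimizer of $g(x)-\lambda''x$.

If $x_-=\alpha$, Case 1 occurs for three smaller slopes. If $x_+=\beta$, it occurs for three larger slopes. If $x_-=x_+$, it occurs for $\lambda,\lambda',\lambda''$. Hence $\alpha<x_-<x_+<\beta$.

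For $x\in[x_-,x_+]$ and $z=(x,g(x))$, put

$$A(x)=\max\{s:z-s(1,\lambda)\in K_1\},\qquad A'(x)=\max\{s:z+s(1,\lambda'')\in K_1\}.$$

These functions are continuous. The first vanishes only at $x_-$, and the second only at $x_+$. So $(\lambda'-\lambda)A=(\lambda''-\lambda')A'>0$ at some $x$. For this $x$, the points

$$z,\qquad z-A(1,\lambda),\qquad z+A'(1,\lambda'')$$

lie on $\partial K_1$ and span a non-degenerate triangle $S$ whose sides have slopes $\lambda,\lambda',\lambda''$. By convexity, $g(x)\le\max\{g(x_-),g(x_+)\}\le\eta$. So the vertices have height at most $3\eta$.

Let $H,H',H''$ be the half-planes below the three sides, and put $\chi=1_H-1_{H'}+1_{H''}$. Almost everywhere, $\chi$ equals $-1$ on $S$, equals $1$ on the three cones opposite to the angles of $S$, and vanishes elsewhere. The open cones miss $K_1$, because the vertices are boundary points. Therefore

$$0=\int\chi h=-b_1|S|-b_2\int_{K_2}\chi\le(b_2-b_1)|S|.$$

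So $b_1\le b_2$. Exchanging the bodies gives $b_1=b_2$.

From now on we take $b_1=b_2=1$.

**Step 3: a band with two flanks.** If $K_1\subset\{y\le1/3\}$, then (5) holds for all $t$, and (GM) gives $K_1=K_2$. This contradicts $0\in\operatorname{supp}h$. So, by Step 1, both bodies contain points of every height in $[\eta,1/3-2\eta]$.

For $0.1\le y\le0.2$, the body $K_j$ is thus given by $l_j(y)\le x\le r_j(y)$, with $l_j<r_j$. These four functions are convex or concave and bounded by 1 on the larger interval, so they are Lipschitz with constant 21 on $[0.1,0.2]$.

Let $\lambda\in\Lambda$ and $0.105\le t\le0.195$. Since $21\eta<1$, the line $n_\lambda=t$ crosses each of the four graphs exactly once, at a height within $\eta$ of $t$. Its two chords have equal length. Hence

$$\text{the chord of }K_2\text{ is the chord of }K_1\text{ shifted by some amount }\delta_\lambda(t).\tag{6}$$

In particular, the line passes through a common point of the left graphs exactly when it passes through a common point of the right graphs.

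We claim that $l_1(y_*)\ne l_2(y_*)$ for some $y_*\in[0.149,0.151]$. Otherwise, by (6), the bodies agree in the strip $|y-0.15|\le2\eta$. The truncated bodies $K_j\cap\{y\le0.15\}$ then have equal chord lengths on every line with slope in $\Lambda$. By (GM) they coincide, which again contradicts $0\in\operatorname{supp}h$.

**Step 4: the graphs meet often.** We claim that for every $y_0\in[0.11,0.19]$, the function $l_1-l_2$ has a zero in $[y_0-2\eta,y_0+2\eta]$. The same then holds for $r_1-r_2$, by the mirror argument.

Suppose instead that, say, $l_1<l_2$ on this interval. Let $z=(r_1(y_0),y_0)$, and let $H,H'$ be the half-planes below two lines through $z$ with slopes $\lambda<\lambda'$ in $\Lambda$. The function $1_{H'}-1_H$ equals $1$ on a wedge to the right of $z$ and $-1$ on the opposite wedge. Within $|x|\le1$, both wedges have heights within $2\eta$ of $y_0$.

On the left wedge $x<r_1(y)$, so every point of $K_2$ there belongs to $K_1$. Thus $h\ge0$ on the left wedge. The right wedge misses $K_1$. By (6), it meets $K_2$ in positive area, because the shift is to the right. Hence $\int(1_{H'}-1_H)h<0$, a contradiction.

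**Step 5: a chain of gaps.** A *left gap* is a connected component of the open region between the two left graphs that is bounded below and above by common points of these graphs. Its *tip* is the lower of the two points. Right gaps are defined in the same way. By Step 4, a gap whose tip has height in $[0.12,0.18]$ has vertical extent at most $4\eta$.

Fix $\lambda\in\Lambda$. By (6), both the left and the right gaps in this range correspond to maximal intervals on which $\delta_\lambda\ne0$. The area of a gap is the integral of $|\delta_\lambda|$ over its interval. Thus $\lambda$ matches left gaps with right gaps, preserving area and order, and matched tips lie on a common line of slope $\lambda$.

By Steps 3 and 4, there is a left gap that reaches height $y_*$. Only finitely many gaps have the same area as this one. Number the tips of the left gaps of this area consecutively by height as $P_m$, with $P_0$ the tip of the chosen gap. Number the tips of the right gaps of this area in the same way as $Q_m$.

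Let $\lambda_1<\dots<\lambda_n$ be the non-resonant slopes, and let $\lambda_i$ match $P_0$ with $Q_{c_i}$. Then $\lambda_i$ matches $P_m$ with $Q_{m+c_i}$ whenever either of them exists and has height in $[0.13,0.17]$. A line through $P_0$ with larger slope meets the right graphs higher up, so $c_1<\dots<c_n$.

Put $c=c_n-c_1$. The slope $\lambda_n$ matches $P_m$ with $Q_{m+c_n}$, and $\lambda_1$ matches this tip with $P_{m+c}$. So $P_{m+c}$ exists and is at most $4\eta$ higher than $P_m$. After ten such steps we see that $P_0,\dots,P_{10c}$ all exist and have heights in $[0.14,0.16]$. They satisfy (3), and their heights increase strictly. This contradicts Lemma 3.1. $\square$

### 3.3 Uniqueness for Separated Edges

**Lemma 3.3** *Let $u,v$ be images and $h=u-v$. Suppose that $\operatorname{supp}h$ lies in a closed disc $E$ of radius 1 and contains a point $z_0\in\partial E$. Let $u$ and $v$ be simple on $B(z_0,\Delta)$, where $0<\Delta\le1$. If $\Theta$ is $10^{-5}\Delta$-admissible, then $u$ and $v$ do not have the same data on $\Theta$.*

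**Proof:** Suppose that they do. Choose coordinates so that $z_0=0$ and $E$ has center $(0,1)$. Put $B=B(0,\Delta)$ and $\varepsilon=10^{-5}\Delta$. The lines of integration include three directions whose angles with the $x$-axis lie in

$$(-2\varepsilon,-\varepsilon),\qquad(\varepsilon,2\varepsilon),\qquad(4\varepsilon,5\varepsilon).$$

For such an angle $\omega$, the chord of $E$ through $0$ has length $2|\sin\omega|$ and lies in $B$. Extend it slightly at both ends, and consider the nearby parallel segments. On almost every one of them, $u$ and $v$ are step functions, each with at most two values and at most two jumps. They agree near both ends and have the same integral.

If one of the two step functions has at most one jump, they are equal. Indeed, if it is constant, then the difference has one sign. If it has one jump, then so does the other, and the integral fixes the position of the jump. Since $0\in\operatorname{supp}h$, we conclude that

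$$\text{arbitrarily near the chord there are segments on which both }u\text{ and }v\text{ jump twice.}\tag{7}$$

Suppose that one of the images is of type (II) on $B$, with function $\varphi$. By (7), Rolle's theorem and compactness, $e_\omega\cdot\nabla\varphi$ vanishes somewhere on the closed chord. Hence $|e_\omega\cdot\nabla\varphi(0)|\le|\sin\omega|/5$. So $\omega$ is within $|\omega|/3$ of the direction perpendicular to $\nabla\varphi(0)$. This cannot hold both for a small positive and for a small negative angle.

So both images are of type (I), say $u=a+b_11_K$ and $v=a'+b_21_{K'}$ on $B$. On a segment as in (7) their end values are $a$ and $a'$, so $a=a'$.

Now apply the map $(x,y)\mapsto(2x/\Delta,\,8y/\Delta^2)$. Since $E\subset\{y\ge x^2/2\}$, it sends $\operatorname{supp}h$ into $\{y\ge x^2\}$. The image of $B$ contains $\Pi$. Let $K_1,K_2$ be the closures of the parts of the transformed sets $K,K'$ that lie in $\Pi$.

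At least ten directions of integration have angles in $(0,2\varepsilon)$, and they include a non-resonant set. Their new slopes are less than $(4/\Delta)\tan2\varepsilon<\eta$. This contradicts Lemma 3.2. $\square$

**Theorem 3.4** *Let $0<\Delta\le1$, and let $\Theta$ be $10^{-5}\Delta$-admissible. If $u,v\in\mathcal C(\Delta)$ have the same data on $\Theta$, then $u=v$. In particular, this holds for the first $L$ golden-angle lines whenever $L\ge2.3\cdot10^7/\Delta$.*

**Proof:** If $u\ne v$, let $z_0$ be a point of $\operatorname{supp}(u-v)$ farthest from the origin. The support lies in the closed disc of radius $|z_0|\le1$ about the origin, and hence in a closed disc of radius 1 with $z_0$ on its boundary. This contradicts Lemma 3.3. The last statement follows from Lemma 2.3(a). $\square$

### 3.4 Uniqueness for Crossing Edges

We need a simple consequence of (P1) and (P2). Let a curve $\Gamma=\partial\Omega$ of an image in $\mathcal P(\Delta)$ meet a disc $B$ of radius $\rho$ at a point $z$.

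**(G)** *The set $\Gamma\cap B$ lies in the arc that extends a length $2\rho/\Delta$ to each side of $z$. On this arc, the tangent direction and the curvature differ from those at $z$ by at most $2\rho/\Delta^2$. If $\rho$ is small in terms of $\Delta$, the arc is a graph with both ends outside $B$, and $\Omega\cap B$ is the part of $B$ on one side of it.*

**Theorem 3.5** *For every $0<\Delta\le1/2$ there is an $\varepsilon>0$ with the following property. If $\Theta$ is $\varepsilon$-admissible and $u,v\in\mathcal P(\Delta)$ have the same data on $\Theta$, then $u=v$. In particular, a number of golden-angle lines that depends only on $\Delta$ suffices.*

**Proof:** Suppose that $h=u-v\ne0$, and put $\alpha=\Delta/10$. The crossings within $u$ and within $v$ have at most $4/\Delta$ tangent directions in all. Choose a direction that makes an angle at least $3\alpha$ with each of them, and let $e$ be a unit normal to it. Let $z_0$ be a point of $\operatorname{supp}h$ farthest from the point $-e/\sin\alpha$. Seen from that point, all of $\mathbb D$ lies within the angle $\alpha$ of $e$.

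We can therefore choose coordinates with $z_0=0$ such that:

- $\operatorname{supp}h$ lies in the closed disc of radius $R=1+1/\sin\alpha$ with center $(0,R)$;
- every tangent at a crossing makes an angle at least $2\alpha$ with the $x$-axis.

We now take $\rho$, then $r$, and then $\varepsilon$ sufficiently small. All three choices depend only on $\Delta$.

**Case 1: $B(0,r)$ meets at most one curve of each image.** Shrink the plane by the factor $1/R$. By (G) and Remark (b) of §2.1, both images become simple on $B(0,r/R)$ if $r$ is small. For $\varepsilon\le10^{-5}r/R$, this contradicts Lemma 3.3.

**Case 2: $B(0,r)$ meets two curves of one image, say $u$.** Put

$$d=\alpha\rho/20,\qquad G=\{|x|<\rho/2,\ |y|<d\},$$

and take $3r/\Delta\le d$. By (P4), the two curves cross within distance $d$ of the origin. By (G), for small $\rho$, their tangents in $B(0,\rho)$ make an angle at least $3\alpha/2$ with the $x$-axis. In $G$ they are therefore graphs $x=g_1(y)$ and $x=k_1(y)$ over $|y|<d$, with Lipschitz constant $1/\alpha$ and absolute value at most $3d/\alpha$. By (P3),

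$$u=a+b1_{\{x>g_1(y)\}}+b'1_{\{x>k_1(y)\}}\quad\text{on }G,\qquad bb'\ne0.$$

For $y<0$ we have $v=u$. Choose a height in $(-d,0)$ at which neither image has a crossing. Near this height each of the two graphs coincides with a curve of $v$. By (G), these curves meet $G$ in graphs $x=g_2(y)$ and $x=k_2(y)$ over $|y|<d$, with Lipschitz constant $1/\alpha$ and absolute value at most $5d/\alpha=\rho/4$. They belong to different curves, so by (P3) no other curve of $v$ meets $G$. Comparing gray values at the chosen height gives

$$h=b\left(1_{\{x>g_1\}}-1_{\{x>g_2\}}\right)+b'\left(1_{\{x>k_1\}}-1_{\{x>k_2\}}\right)\quad\text{on }G.\tag{8}$$

For $y\le0$ the unordered pairs $\{g_1,k_1\}$ and $\{g_2,k_2\}$ agree. The graphs are $C^1$ and cross transversally, so $g_1=g_2$ and $k_1=k_2$ there.

Let $W$ be the open region between the graphs of $g_1$ and $g_2$, and $W'$ the one between those of $k_1$ and $k_2$. Both lie in $\{y>0\}$. Fix two slopes of integration $\lambda<\lambda'$ of absolute value at most $2\varepsilon$, and put $t_0=\min\{d/2,\ \rho^2/(20R)\}$.

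For small $\varepsilon$ we have $2\varepsilon<\alpha$ and $\varepsilon\rho<t_0$. Moreover, every line $n_\lambda=t$ or $n_{\lambda'}=t$ with $|t|\le t_0$ meets $\operatorname{supp}h$ only in $G$ and crosses each graph once. Lines with $t<-t_0$ miss $W\cup W'$. So, by (8), the function

$$\psi=|b'|1_{W'}-|b|1_W$$

has zero integral on all lines of these two slopes with $t\le t_0$. In particular, such a line meets $W$ exactly when it meets $W'$.

Since $0\in\operatorname{supp}h$, we may assume that $0\in\overline W$. Then $W$ lies in the cone $\{|x|\le y/\alpha\}$, and both $n_\lambda$ and $n_{\lambda'}$ have infimum $0$ on $W$. So they also have infimum $0$ on $W'$. The region $W'$ lies in the translate of the same cone whose vertex $z'$ is the lowest point of $\overline{W'}$. Hence $n_\lambda(z')=n_{\lambda'}(z')=0$, which gives $z'=0$.

Thus all four graphs pass through the origin. By transversality, $g_1'(0)=g_2'(0)\ne k_1'(0)=k_2'(0)$. So a ray $x=\sigma y$, $y>0$, with $|\sigma|\le1/\alpha$ separates $W$ from $W'$ near the origin.

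Let $z$ be a point of this ray near the origin, and let $H,H'$ be the half-planes below the lines through $z$ with slopes $\lambda,\lambda'$. Then

$$\int\psi\,(1_{H'}-1_H)=0.$$

The two wedges between the lines lie on opposite sides of the line $x=\sigma y$, and they meet $W\cup W'$ only near the origin. So the integrand has one sign, and it must vanish almost everywhere. Since $W$ is open, the line of slope $\lambda$ through $z$ misses $W$.

Letting $z$ vary, we find that $W$ misses the lines $n_\lambda=t$ for all small $t>0$. But $n_\lambda$ is positive on $W$ with infimum $0$. This is a contradiction. $\square$

## 4 Sharpness and the $\ell_p$-$\ell_q$ Model

### 4.1 The Number and the Choice of Lines

The order $1/\Delta$ in Theorem 3.4 is optimal up to a logarithm, whatever angles are used.

**Theorem 4.1** *If $\Theta$ has $L$ elements and $20\Delta L\log(2L)\le1$, then two different binary images in $\mathcal C(\Delta)$ have the same data on $\Theta$.*

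**Proof:** Given a choice of $x$-axis, let $s_1,\dots,s_L$ be the cotangents of the angles that the lines of integration make with it. The axes that are at least $\pi/(4L)$ away from all these lines form a set of measure at least $\pi/2$. The mean of $\sum_i|s_i|$ over this set is less than $2L\log(2L)$.

As functions of the axis, the $s_i$ have distinct poles. Hence their $2^L$ subset sums are distinct for all but finitely many axes. Fix an axis with distinct subset sums and $\sum_i|s_i|\le2L\log(2L)$.

Put $d=3\Delta$ and $X=d\sum_i|s_i|+d$. Let $u$ be the indicator of the union of the rectangles

$$[-X,X]\times[2jd,(2j+1)d],\qquad 0\le j\le L/2.$$

They lie in $\mathbb D$, since $X+(L+1)d\le20\Delta L\log(2L)$.

Let $A=\{0<y<\beta(x)\}$, where $\beta\ge0$ is a non-zero smooth bump with very small support around $0$ and very small $C^2$ norm. For $I\subset\{1,\dots,L\}$ put $z_I=\sum_{i\in I}(ds_i,d)$, and define

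$$v=u-\sum_I(-1)^{|I|}1_{A+z_I}.$$

The sum is the classical alternating construction, cf. [16]. Pairing $I$ with $I\cup\{i\}$ for $i\notin I$ shows that its integrals in the $i$th direction vanish.

The translates of $A$ are disjoint. Those with $|I|$ even are cut from the bottom of a rectangle, and those with $|I|$ odd are added on top of one. So $v$ is binary. A disc of radius $\Delta$ that meets a bump meets only one side of one rectangle, and $v$ is of type (II) there. On all other discs of this radius $v$ is of type (I), and $u$ is of type (I) on every such disc. $\square$

Some condition on the angles is also needed. The next example is a smooth version of the regular polygons in [14].

**Theorem 4.2** *For every $L$, two different congruent smooth convex bodies in $\mathbb D$ have the same data on the equispaced set $\{k\pi/L:0\le k<L\}$. Consequently, neither indicator is the unique solution of (1), for any $0<p\le1$.*

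**Proof:** In polar coordinates $(r,\omega)$, take the bodies $r\le\frac12\pm\gamma\sin L\omega$. They are convex for small $\gamma>0$. Reflection in the axis $\omega=k\pi/L$ exchanges them and preserves every line perpendicular to that axis. So they have the same data, and they have the same perimeter. $\square$

For small $\gamma$, both images belong to $\mathcal C(1)$ and to $\mathcal P(1/3)$.

### 4.2 Finitely Many Noisy Samples

Let $\mathcal C_1(\Delta)=\{u\in\mathcal C(\Delta):|u|\le1\}$. With $\hat u(\xi)=\int u(z)e^{-i\xi\cdot z}dz$, let $A_Mu$ be the vector of samples $\hat u(me_\theta)$ for $\theta\in\Theta$ and integers $|m|\le M$. As for convex bodies [17], uniqueness and compactness give stability.

**Corollary 4.3** *Let $\Theta$ be as in Theorem 3.4. For every $\tau>0$ there are $M$ and $\sigma>0$ such that, for all $u,v\in\mathcal C_1(\Delta)$,*

$$\|A_Mu-A_Mv\|_\infty\le\sigma\quad\Longrightarrow\quad\|u-v\|_{L^1}\le\tau.$$

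**Proof:** On a fixed disc, the simple images bounded by 1 form a compact subset of $L^1$. For type (I), this follows from the Blaschke selection theorem. For a non-constant image of type (II), normalize $\varphi$ so that $\inf|\nabla\varphi|=1$. Then $\varphi$ and $\nabla\varphi$ are uniformly bounded, the Arzelà–Ascoli theorem applies, and the zero set of any limit has measure zero. Hence $\mathcal C_1(\Delta)$ is compact in $L^1$.

If the statement failed, we could let $M\to\infty$ and $\sigma\to0$ and obtain two different images in $\mathcal C_1(\Delta)$ with the same samples for all integers $m$. Their projections are supported in $[-1,1]$, so they are determined by these samples. This contradicts Theorem 3.4. $\square$

**Remark** Let $0<p\le1$, $0<q\le2$ and $\mu>0$. Given data $f=A_Mu+e$ with $u\in\mathcal C_1(\Delta)$, consider the continuous analogue of the objective in [6],

$$\Phi(v)=\frac\mu p\|\nabla v\|_p^p+\frac1q\|A_Mv-f\|_q^q.$$

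If $v\in\mathcal C_1(\Delta)$ and $\Phi(v)\le\Phi(u)$, then

$$\|A_Mv-f\|_q^q\le\|e\|_q^q+\frac{q\mu}p\|\nabla u\|_p^p.$$

By Corollary 4.3, all such $v$ converge to $u$ in $L^1$ as $M\to\infty$, $\mu\to0$ and $\|e\|_q\to0$. So when the model is restricted to the class, any accuracy can be reached by sampling further, and more precisely, along the same lines.

## 5 Conclusion

We have shown that a fixed finite set of golden-angle radial lines determines every piecewise constant image in $\mathcal C(\Delta)$, or in $\mathcal P(\Delta)$, among the images of the same class. For $\mathcal C(\Delta)$ the least number of lines is of order $1/\Delta$, up to a logarithm. It is governed by the separation and regularity of the edges and does not grow with the resolution. Equispaced lines never have this property.

Our constants are large, so the results do not account for the particular figure of 10 lines in [6], and the stability in Corollary 4.3 comes without a rate. It remains open whether (1), minimized over all images, recovers every member of these classes from finitely many admissible lines.

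## References

[1] G. S. Alberti, A. Felisi, M. Santacesaria, and S. I. Trapasso, "Compressed sensing for inverse problems and the sample complexity of the sparse Radon transform," arXiv:2302.03577, 2023.

[2] A. Baker, *Transcendental Number Theory*, Cambridge University Press, 1975.

[3] G. Bianchi and M. Longinetti, "Reconstructing plane sets from projections," *Discrete Comput. Geom.*, 5, pp. 223–242, 1990.

[4] S. Brunetti and A. Daurat, "Determination of Q-convex bodies by X-rays," *Electron. Notes Discrete Math.*, 20, pp. 67–81, 2005.

[5] E. J. Candès, J. Romberg, and T. Tao, "Robust uncertainty principles: Exact signal reconstruction from highly incomplete frequency information," *IEEE Trans. Inform. Theory*, 52, pp. 489–509, 2006.

[6] R. H. Chan and H.-X. Liang, "Half-quadratic algorithm for $\ell_p$-$\ell_q$ problems with applications to TV-$\ell_1$ image restoration and compressive sensing," in *Efficient Algorithms for Global Optimization Methods in Computer Vision*, LNCS, 8293, pp. 78–103, 2014.

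[7] R. Chartrand, "Exact reconstruction of sparse signals via nonconvex minimization," *IEEE Signal Process. Lett.*, 14, pp. 707–710, 2007.

[8] R. Chartrand, "Fast algorithms for nonconvex compressive sensing: MRI reconstruction from very few data," in *IEEE International Symposium on Biomedical Imaging*, 2009.

[9] C. Dossal, V. Duval, and C. Poon, "Sampling the Fourier transform along radial lines," arXiv:1612.06752, 2016.

[10] P. C. Fishburn, J. C. Lagarias, J. A. Reeds, and L. A. Shepp, "Sets uniquely determined by projections on axes I. Continuous case," *SIAM J. Appl. Math.*, 50, pp. 288–306, 1990.

[11] R. J. Gardner, "X-rays of polygons," *Discrete Comput. Geom.*, 7, pp. 281–293, 1992.

[12] R. J. Gardner, *Geometric Tomography*, 2nd ed., Cambridge University Press, 2006.

[13] R. J. Gardner and P. Gritzmann, "Discrete tomography: Determination of finite sets by X-rays," *Trans. Amer. Math. Soc.*, 349, pp. 2271–2295, 1997.

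[14] R. J. Gardner and P. McMullen, "On Hammer's X-ray problem," *J. London Math. Soc. (2)*, 21, pp. 171–175, 1980.

[15] C. G. Lester and R. H. Sørensen, "How many sorted projections determine any $n$ points in $k$ dimensions?" arXiv:2611.06470, 2026.

[16] G. G. Lorentz, "A problem of plane measure," *Amer. J. Math.*, 71, pp. 417–426, 1949.

[17] G. Mägerl and A. Volčič, "On the well-posedness of the Hammer X-ray problem," *Ann. Mat. Pura Appl.*, 144, pp. 173–182, 1986.

[18] J. Matoušek, A. Přívětivý, and P. Škovroň, "How many points can be reconstructed from $k$ projections?" *SIAM J. Discrete Math.*, 22, pp. 1605–1623, 2008.

[19] S. Winkelmann, T. Schaeffter, T. Koehler, H. Eggers, and O. Doessel, "An optimal radial profile order based on the golden ratio for time-resolved MRI," *IEEE Trans. Med. Imaging*, 26, pp. 68–76, 2007.
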